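\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fu}{\overline{f}}

\title{\bf On the exact convergence factor of the generalized Newton method
for absolute value equations with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Tang, Zheng, Chen, Yu and Han [Comput. Appl. Math. 42: 187, 2023] proved that the generalized Newton method (GNM) solves $Ax-|x|=b$ within $2n+2$ iterations when $A-I$ is an $M$-matrix. We determine how fast it converges when $n$ is unrestricted. For symmetric $A$, the worst-case convergence factor is exactly $\Lambda(\sqrt\kappa)$, where $\kappa=(1+\|A^{-1}\|)/(1-\|A^{-1}\|)$ and $\Lambda(t)=\max_{0\le y\le1}(y-y^t)$. This is smaller than the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, although GNM has no momentum and no parameter. The corresponding sharp factor without symmetry is $\Lambda(\kappa)$. The bounds extend to singular $A-I$, and explicit examples illustrate them.
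\end{quote}

\section{Introduction}
This paper is concerned with the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|-b=0,
\end{equation}
in which $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given and $|x|$ is taken entry by entry. AVE~\eqref{eq:ave} is equivalent to the linear complementarity problem and is NP-hard in general \cite{mang2007,mame2006}. Instances with $M$-matrices arise in free-surface hydrodynamics \cite{brca2008}. A survey can be found in \cite{overview}.

One of the simplest solvers is the generalized Newton method (GNM) of Mangasarian \cite{mang2009}. Two kinds of guarantees are known for it. The first kind bounds the number of iterations in terms of $n$. Building on \cite{brca2008}, Tang et al.\ \cite{tang2023} obtained the bound $2n+2$ when $A-I$ is a nonsingular $M$-matrix, and also in a singular case. Guo \cite{guo2024} lowered it to $n+2$. Radons and Rump \cite{raru2022} obtained $n+1$ when $\|A^{-1}\|_\infty<\frac12$. Such bounds say little about large problems: in \cite{tang2023}, a system with $n=10000$ is solved in two iterations.

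The second kind is a convergence factor that does not involve $n$. Let $\gamma=\|A^{-1}\|$ and $\kappa=(1+\gamma)/(1-\gamma)$. The error contracts by $2\gamma/(1-\gamma)$ when $\gamma<\frac13$ \cite{crfp2016}, and there is an analogue with $\rho(|A^{-1}|)$ in place of $\gamma$ \cite{guo2024}. For $M$-matrices, GNM is an instance of Howard's policy iteration \cite{bomz2009}. The standard comparison with value iteration \cite{pute1994} then gives the factor $1-1/\kappa$ for symmetric $A$.

This raises a question about the matrices of \cite{tang2023}: \emph{what is the true dimension-free convergence factor of GNM, and how does it deteriorate as $A-I$ approaches the singular case?} The answer is expressed by the function
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\max_{0\le y\le 1}\,(y-y^t)=\Big(1-\frac1t\Big)\,t^{-1/(t-1)},\qquad t>1 .
\end{equation}
Let $\xi^k=b+|x^k|-Ax^k$ be the residual of the $k$th iterate. We prove that, for all $0<\gamma<1$ and $k\ge1$,
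\begin{equation}\label{eq:main}
\Lambda(\sqrt\kappa)^k\ \le\ \sup\frac{\|\xi^{k+1}\|}{\|\xi^1\|}\ \le\ e^3\kappa\,k\,\Lambda(\sqrt\kappa)^k .
\end{equation}
The supremum is over all $n$, all symmetric $A$ such that $A-I$ is an $M$-matrix and $\|A^{-1}\|\le\gamma$, and all $b$ and $x^0$ with $\xi^1\ne0$. At $\gamma=\frac13$, where the factor $2\gamma/(1-\gamma)$ reaches $1$, the true factor is $0.1268\ldots$. For large $\kappa$, GNM needs in the long run about $2\sqrt\kappa/\ln\kappa$ iterations, instead of $\kappa$, to gain a factor $e$ in the worst case. Symmetry is essential. Under the corresponding hypothesis for nonsymmetric matrices, the sharp factor is $\Lambda(\kappa)$.

A square root caused by symmetry is familiar from reversible Markov chains \cite{carne1985}. Closer to our setting, Zhou \cite{zhou2026} recently obtained accelerated algorithms for regularized PageRank, which is a complementarity problem with a symmetric $M$-matrix. One of these algorithms is based on active-set expansion. Our results concern the unmodified GNM. To our knowledge, neither the exact factors nor the logarithmic gain over $\sqrt\kappa$ has been obtained before.

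Section~\ref{sec:pre} collects the assumptions and known facts. Section~\ref{sec:main} proves the upper bounds and then their sharpness. Examples are given in Section~\ref{sec:num}, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The identity matrix is $I$ and the vector of ones is $\one$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_w=w^\top|x|$ for $w>0$. The spectral radius is $\rho(\cdot)$, and $\D(x)=\operatorname{diag}(\operatorname{sign}(x))$ with $\operatorname{sign}(0)=0$. Inequalities are entrywise. So are functions of vectors and products of two vectors written without a transpose.

\section{Preliminaries}\label{sec:pre}
A square matrix with nonpositive off-diagonal entries is a \emph{$Z$-matrix}. It can be written as $sI-B$ with $B\ge0$. It is an \emph{$M$-matrix} if $s>\rho(B)$ and a \emph{singular $M$-matrix} if $s=\rho(B)$. The inverse of an $M$-matrix is nonnegative, and it is positive in the irreducible case. A symmetric $Z$-matrix is an $M$-matrix exactly when it is positive definite \cite{bepl1994}.

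\begin{Algorithm}[GNM \cite{mang2009}]
Given $x^0\in\mathbb R^n$, compute
\begin{equation}\label{eq:gnm}
x^{k+1}=[A-\D(x^k)]^{-1}b,\qquad k=0,1,2,\ldots.
\end{equation}
\end{Algorithm}

From now on, one of the following two conditions is in force:
\begin{subequations}\label{eq:cond}
\begin{gather}
A-I\text{ is an $M$-matrix};\label{eq:cond1}\\
\parbox{11cm}{\centering $A-I$ is an irreducible singular $M$-matrix, $\D(x^0)\ne I$, and $v^\top b<0$, where $v>0$ satisfies $A^\top v=v$.}\label{eq:cond2}
\end{gather}
\end{subequations}
These are the hypotheses of \cite{tang2023}. The second is stated in the equivalent form given in \cite[Proposition~12]{guo2024}.

\begin{Lemma}[\cite{tang2023,guo2024}]\label{lem:known}
AVE~\eqref{eq:ave} has a unique solution $x^*$, every $A-\D(x^k)$ is an $M$-matrix, $x^1\le x^2\le\cdots$, and $x^k=x^*$ for $k\ge n+2$.
\end{Lemma}

In particular, $M=\frac12[A-\D(x^*)]$ is an $M$-matrix. For $\kappa>1$ put $\theta=1/(\kappa-1)$. We measure the distance of $M$ from singularity by one of the conditions
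\begin{subequations}
\begin{gather}
w^\top M\ge\theta w^\top\text{ for some }w>0,\label{eq:G}\\
A=A^\top\text{ and }M-\theta I\text{ is positive semidefinite}.\label{eq:S}
\end{gather}
\end{subequations}

\begin{Remark}\label{rem:kappa}
In both cases of \eqref{eq:cond}, condition \eqref{eq:G} holds for some $\kappa$, and so does \eqref{eq:S} if $A$ is symmetric. Under \eqref{eq:cond1}, $\kappa$ can be chosen independently of $b$, because $M-\frac12(A-I)$ is diagonal and nonnegative. Indeed, write $\kappa=(1+\gamma)/(1-\gamma)$, so that $1+2\theta=1/\gamma$. For symmetric $A$, condition \eqref{eq:S} holds with $\gamma=\|A^{-1}\|<1$. For general $A$, condition \eqref{eq:G} holds for each $\gamma\in(\rho(A^{-1}),1)$ with $w^\top=\one^\top(A-\gamma^{-1}I)^{-1}$. For irreducible $A$, it also holds with $\gamma=\rho(A^{-1})$ and the left Perron vector of $A^{-1}$.
\end{Remark}

We also need the Feynman--Kac formula for finite Markov chains.

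\begin{Lemma}[see \cite{rowi2000}]\label{lem:FK}
Let $B\in\mathbb R^{n\times n}$ have nonnegative off-diagonal entries and nonpositive row sums. Let $(X_t)$ be the killed Markov chain with generator $B$. For $\theta>0$, a diagonal matrix $P\ge0$ and $y\in\mathbb R^n$,
$$
[(\theta I+P-B)^{-1}y]_i=\mathbb E_i\int_0^\infty \exp\Big(-\theta t-\int_0^tP(X_s)\,ds\Big)\,y(X_t)\,dt .
$$
Here vectors and diagonal matrices are read as functions of the state that vanish after killing.
\end{Lemma}

Finally, \eqref{eq:Lambda} and $\ln t\le t-1$ give
\begin{equation}\label{eq:Llow}
1-1/t\le e\,\Lambda(t).
\end{equation}

\section{Main Results}\label{sec:main}
We begin with a recursion for the residuals $\xi^j=b+|x^j|-Ax^j$. It is a quantitative form of the monotonicity argument in \cite{brca2008,tang2023}. For $j\ge1$ define
$$
P_j=\tfrac12[\D(x^*)-\D(x^j)],\qquad E_j=P_j-P_{j+1},\qquad G_j=(M+P_j)^{-1}=2[A-\D(x^j)]^{-1}.
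$$
By Lemma~\ref{lem:known}, these matrices are nonnegative and
\begin{equation}\label{eq:budget}
E_j+E_{j+1}+\cdots+E_k\le P_j\le I\qquad(1\le j\le k).
\end{equation}

\begin{Lemma}\label{lem:res}
We have $\xi^1\ge0$ and, for every $k\ge1$,
\begin{equation}\label{eq:prod}
0\le\xi^{k+1}\le E_kG_k\cdots E_1G_1\,\xi^1 .
\end{equation}
Moreover, $0\le x^*-x^k\le\frac12M^{-1}\xi^k$.
\end{Lemma}

\begin{proof}
Let $j\ge1$. From \eqref{eq:gnm} we obtain $\xi^j=|x^j|-\D(x^{j-1})x^j\ge0$ and $x^{j+1}-x^j=\frac12G_j\xi^j$. If the $i$th diagonal entry of $E_j$ is positive, then $x^j_i\le0$. Hence
$$
\xi^{j+1}=2E_jx^{j+1}\le2E_j(x^{j+1}-x^j)=E_jG_j\xi^j,
$$
which gives \eqref{eq:prod}. The last claim follows from $2M(x^*-x^k)=b+\D(x^*)x^k-Ax^k\le\xi^k$.
\end{proof}

By \eqref{eq:budget}, the matrices $E_j$ add up to at most $I$. This constraint is lost when the factors in \eqref{eq:prod} are estimated one at a time, so we estimate the whole product. The nonsymmetric case is the shorter one.

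\begin{Theorem}\label{thm:gen}
Let \eqref{eq:cond} and \eqref{eq:G} hold. Then
$$
\|\xi^{k+1}\|_w\le e\,k\,\Lambda(\kappa)^k\,\|\xi^1\|_w\qquad(k\ge1).
$$
\end{Theorem}

\begin{proof}
Let $W=\operatorname{diag}(w)$. By \eqref{eq:G}, Lemma~\ref{lem:FK} applies to $B=W^{-1}(\theta I-M^\top)W$. Also $W^{-1}G_j^\top W=(\theta I+P_j-B)^{-1}$. Thus \eqref{eq:prod} and the Markov property give $\|\xi^{k+1}\|_w\le\sum_iw_i\xi^1_i\,\mathbb E_iJ$, where
$$
J=\int_{0=t_0<t_1<\cdots<t_k}e^{-\theta t_k}\prod_{j=1}^kE_j(X_{t_j})\exp\Big(-\int_{t_{j-1}}^{t_j}P_j(X_s)\,ds\Big)\,dt_1\cdots dt_k .
$$
We bound $J$ for each trajectory. Put $H_j(t)=\int_0^tE_j(X_s)\,ds$. By \eqref{eq:budget},
$$
\sum_{j=1}^k\int_{t_{j-1}}^{t_j}P_j(X_s)\,ds\ge\sum_{j=1}^kH_j(t_j),\qquad \sum_{j=1}^kH_j(t)\le t .
$$
Write $e^{-\theta t_k}=\int_{t_k}^\infty\theta e^{-\theta t}dt$ and enlarge the domain of $(t_1,\ldots,t_k)$ to $[0,t]^k$. Since $\ln(1-e^{-u})$ is concave and increasing in $u$,
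$$
J\le\int_0^\infty\theta e^{-\theta t}\prod_{j=1}^k\big(1-e^{-H_j(t)}\big)\,dt\le\int_0^\infty\theta e^{-\theta t}(1-e^{-t/k})^k\,dt .
$$
With $y=e^{-\theta t/k}$, the last integral becomes
$$
k\int_0^1(y-y^\kappa)^{k-1}(1-y^{\kappa-1})\,dy\le k\,\Lambda(\kappa)^{k-1}(1-1/\kappa).
$$
Now apply \eqref{eq:Llow}.
\end{proof}

For symmetric $A$ we shall test the semidefinite matrix $M-\theta I$ against vectors built from an auxiliary function $f$ of two variables. The next two lemmas construct $f$ and derive the inequality it is used for. Set
$$
R=\sqrt\kappa,\quad r=\frac1R,\quad\lambda=\Lambda(R),\quad\eta=\frac{R-1}{R+1},\quad p=1-\eta,\quad q=1+\eta,\quad c=pq .
$$
Then $R=q/p$, $r<p<c<q<R$ and $\theta=r/(R-r)$. Define
$$
\alpha(t)=t^{q/(2\eta)},\qquad\beta(t)=\lambda\,t^{-p/(2\eta)},\qquad\text{so that}\quad\alpha(t)\beta(t)=\lambda t .
$$
Substituting $y=(s/t)^{p/(2\eta)}$ in $y-y^R\le\lambda$ yields
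\begin{equation}\label{eq:ab}
t-s\le\alpha(t)\beta(s)\quad(0<s<t),\qquad\text{with equality if }t=Rs .
\end{equation}
On $\Omega=\{(s,t):r\le s<t\le R\}$ let
$$
\fl(s,t)=\ln\frac{\sqrt{t-s}}{\alpha(t)},\qquad\fu(s,t)=\ln\frac{\beta(s)}{\sqrt{t-s}} .
$$
Then $\fl\le\fu$, with equality at $(p,q)$. Note that $\fl$ decreases in $s$ and $\fu$ decreases in $t$. In the interior of $\Omega$ consider the quadratic form
$$
Q=\frac{(dt-ds)^2}{4(t-s)}+h(s)\,ds^2-h(t)\,dt^2,\qquad
h(t)=\begin{cases}\dfrac1{4(t-r)},&r<t\le p,\\[3mm]\dfrac{c\,(1-t)}{4\eta^2t^2},&p\le t\le q,\\[3mm]-\dfrac1{4(R-t)},&q\le t<R .\end{cases}
$$
The function $h$ is continuous, since $p-r=\eta r$ and $R-q=\eta R$.

\begin{Lemma}\label{lem:f}
There is a continuous function $f$ on $\Omega$, locally Lipschitz in the interior, such that $\fl\le f\le\fu$ and, as quadratic forms,
\begin{equation}\label{eq:eik}
(t-s)\,(df)^2\le Q\quad\text{almost everywhere}.
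\end{equation}
\end{Lemma}

\begin{proof}
Divide $\Omega$ into the three parts
$$
\Omega_+=\{t\ge q\},\qquad\Omega_-=\{s\le p,\ t\le q\},\qquad\Omega_0=\{s\ge p,\ t\le q\}.
$$
We find a suitable function on each part and then join the three functions.

\emph{Step 1: the part $\Omega_+$.} Let $f_+=\ln\big(\tilde\beta(s)/\sqrt{t-s}\big)$, where $\tilde\beta$ is the continuous function
$$
\tilde\beta(s)=\begin{cases}(q-s)/\alpha(q),&r\le s\le p,\\ \beta(s),&p\le s\le q,\\ \beta(q)\sqrt{(R-s)/(R-q)},&q\le s<R .\end{cases}
$$
On these intervals $\delta=-\tilde\beta'/\tilde\beta$ equals $1/(q-s)$, $p/(2\eta s)$ and $1/(2(R-s))$, respectively. Completing the square gives
$$
Q-(t-s)(df_+)^2=\big[h(s)+\delta-(R-s)\delta^2\big]ds^2+(R-t)\Big(\delta\,ds-\frac{dt}{2(R-t)}\Big)^2 .
$$
The square bracket vanishes for $s\ge p$. For $s\le p$ it equals $\frac1{4(s-r)}-\frac{R-q}{(q-s)^2}$, which decreases in $s$ and vanishes at $p$. So $f_+$ satisfies \eqref{eq:eik}.

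We have $\tilde\beta\le\beta$. For $s\le p$ this is \eqref{eq:ab}, and for $s\ge q$ it follows from $\delta\ge p/(2\eta s)=-\beta'/\beta$. Hence $f_+\le\fu$. The ratio $(t-s)/\tilde\beta(s)$ is nondecreasing in $s$ on $[r,p]$ and decreasing on $[q,t)$. On $[p,q]$ it is at most $\alpha(t)$ by \eqref{eq:ab}. Hence $f_+\ge\fl$.

\emph{Step 2: the part $\Omega_-$.} Let $f_-=\ln\big(\sqrt{t-s}/\tilde\alpha(t)\big)$, where
$$
\tilde\alpha(t)=\alpha(p)\sqrt{(t-r)/(p-r)}\ \text{ on }(r,p],\qquad\tilde\alpha=\alpha\ \text{ on }[p,q].
$$
Now put $\delta=\tilde\alpha'/\tilde\alpha$, which equals $1/(2(t-r))$ and $q/(2\eta t)$, respectively. Then
$$
Q-(t-s)(df_-)^2=\big[\delta-(t-r)\delta^2-h(t)\big]dt^2+(s-r)\Big(\delta\,dt-\frac{ds}{2(s-r)}\Big)^2,
$$
and the square bracket is zero. For $t\le p$ we have $\delta\ge q/(2\eta t)=\alpha'/\alpha$. Hence $\tilde\alpha\le\alpha$ and $f_-\ge\fl$. The ratio $(t-s)/\tilde\alpha(t)$ increases in $t$ on $(s,p]$ and is at most $\beta(s)$ on $[p,q]$. Hence $f_-\le\fu$. Moreover, $f_-=f_+$ on $\Omega_-\cap\Omega_+$.

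\emph{Step 3: the part $\Omega_0$.} Use the coordinates $\ell=\ln(t/s)$ and $Y=t-s-c\ell$. With $S=ds/s$ and $T=dt/t$ we have $d\ell=T-S$ and $dY=(t-c)T-(s-c)S$. Comparing coefficients in $S$ and $T$ verifies the identities
\begin{align}
4\eta^2(t-s)\,Q&=(dY)^2+c\,[\eta^2-(1-s)(1-t)]\,(d\ell)^2,\label{eq:id1}\\
2\eta(t-s)\,d\fu&=-dY-p\,(q-t)\,d\ell,\label{eq:id2}\\
2\eta(t-s)\,d\fl&=-dY+q\,(s-p)\,d\ell .\label{eq:id3}
\end{align}
The square bracket in \eqref{eq:id1} is nonnegative because $|1-s|,|1-t|\le\eta$.

Let $\Sigma$ be the broken line from $(p,c)$ through $(p,q)$ to $(c,q)$. The coordinate $Y$ increases strictly along $\Sigma$. We can therefore define two functions of $Y$. Let $\Delta(Y)$ be the value of $t-s$ on $\Sigma$. Let $\Gamma(Y)$ be the value of $\fl$ on the first segment of $\Sigma$ and the value of $\fu$ on the second. These values agree at $(p,q)$, and \eqref{eq:id2}--\eqref{eq:id3} give
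\begin{equation}\label{eq:Gamma}
\Gamma'(Y)=-\frac1{2\eta\,\Delta(Y)} .
\end{equation}

Start at any $z=(s,t)\in\Omega_0$ and increase $\ell$ with $Y$ fixed. Along this curve,
$$
S=\frac{c-t}{t-s}\,d\ell,\qquad T=\frac{c-s}{t-s}\,d\ell,\qquad d(t-s)=c\,d\ell .
$$
The curve moves away from the diagonal $s=t$. It points into $\Omega_0$ on the edges $\{t=q,\ s>c\}$ and $\{s=p,\ t<c\}$. Since $\ell\le\ln R$ on $\Omega_0$, it must reach a point $z'\in\Sigma$ before leaving $\Omega_0$. Consequently $f_0=\Gamma(Y)$ is defined on all of $\Omega_0$, and
\begin{equation}\label{eq:Delta}
t-s\le\Delta(Y)\quad\text{on }\Omega_0 .
\end{equation}
Now \eqref{eq:id1}, \eqref{eq:Gamma} and \eqref{eq:Delta} show that $f_0$ satisfies \eqref{eq:eik}. By \eqref{eq:id2}--\eqref{eq:id3}, $\fu$ does not increase and $\fl$ does not decrease along the curve. Therefore
$$
\fl(z)\le\fl(z')\le f_0(z')=f_0(z)\le\fu(z')\le\fu(z).
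$$

\emph{Step 4: joining the parts.} On $\Sigma$ the function $f_0$ agrees with its neighbors $f_\pm$. Two edges of $\Omega_0$ remain.

On the edge $t=q$, $c\le s<q$, the function $f_+=\fu$ increases strictly from $K_+=\fu(c,q)$ to $+\infty$, by \eqref{eq:id2}. On the same edge $f_0$ starts at $K_+$, and $df_0=\frac{t-s}{\Delta(Y)}\,df_+$. Hence $f_0=\Gamma_+(f_+)$ on this edge, where $\Gamma_+$ is piecewise $C^1$, has slope in $[0,1]$, and is the identity on $(-\infty,K_+]$. We replace $f_+$ by $\Gamma_+(f_+)$ on $\Omega_+\cap\{s\ge c\}$, which preserves \eqref{eq:eik}. On this set,
$$
\fl(s,t)\le\fl(c,t)\le\fu(c,t)=f_+(c,t)\le K_+ .
$$
So nothing changes on the line $s=c$. The new value lies between $\min\{f_+,K_+\}$ and $f_+$, and hence between $\fl$ and $\fu$.

On the edge $s=p$, $p<t\le c$, the function $f_-=\fl$ increases strictly from $-\infty$ to $K_-=\fl(p,c)$, by \eqref{eq:id3}. In the same way, $f_0=\Gamma_-(f_-)$ there, where $\Gamma_-$ has slope in $[0,1]$ and is the identity on $[K_-,\infty)$. We replace $f_-$ by $\Gamma_-(f_-)$ on $\Omega_-\cap\{t\le c\}$. On this set,
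$$
\fu(s,t)\ge\fu(s,c)\ge\fl(s,c)=f_-(s,c)\ge K_- .
$$
So nothing changes on the line $t=c$. The new value lies between $f_-$ and $\max\{f_-,K_-\}$, and hence between $\fl$ and $\fu$.

The pieces now agree on all common boundaries and define $f$.
\end{proof}

For a positive vector $a\in\mathbb R^k$ put
\begin{equation}\label{eq:tau}
\tau_j(a)=r+(R-r)\frac{a_1+\cdots+a_j}{a_1+\cdots+a_k}\quad(0\le j\le k),\qquad F_j(a)=f\big(\tau_{j-1}(a),\tau_j(a)\big)\quad(1\le j\le k).
\end{equation}
The next lemma strengthens the Cauchy--Schwarz inequality.

\begin{Lemma}\label{lem:CS}
For all positive $a,a'\in\mathbb R^k$,
$$
\sum_{j=1}^k\sqrt{a_ja_j'}\,\cosh\big(F_j(a)-F_j(a')\big)\le\sqrt{(\one^\top a)(\one^\top a')} .
$$
\end{Lemma}

\begin{proof}
Since $f$ is continuous, it suffices to prove the claim with $r+\epsilon$ and $R-\epsilon$ in place of $r$ and $R$ in \eqref{eq:tau}, for small $\epsilon>0$. Then only interior points of $\Omega$ occur. The form $Q$ is continuous there. By mollification of $f$, inequality \eqref{eq:eik} therefore holds along every smooth curve for almost every value of the parameter.

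Let $m$ be a smooth path of positive vectors, let $\pi=m/\one^\top m$, and write $F_j=F_j(m)$. Sum \eqref{eq:eik} over the curves $(\tau_{j-1},\tau_j)$. The terms with $h$ cancel, because $\tau_0$ and $\tau_k$ are constant. This gives $\sum_j\pi_j\dot F_j^2\le\sum_j\dot\pi_j^2/(4\pi_j)$, and so
\begin{equation}\label{eq:fisher}
\sum_jm_j\dot F_j^2\le\sum_j\frac{\dot m_j^2}{4m_j}-\frac{(\one^\top\dot m)^2}{4\,\one^\top m}\le\sum_j\frac{\dot m_j^2}{4m_j}.
\end{equation}

By homogeneity we may assume $\one^\top a=\one^\top a'=1$. On the parameter interval $[0,1]$, let $\phi$ move affinely from $\sqrt a\,e^{-F(a)}$ to $\sqrt{a'}\,e^{-F(a')}$. Let $\psi$ move affinely from $\sqrt a\,e^{F(a)}$ to $\sqrt{a'}\,e^{F(a')}$. Take $m=\phi\psi$ and $g=\frac12\ln(\psi/\phi)$. By \eqref{eq:fisher},
$$
\dot\phi^\top\dot\psi=\sum_j\Big(\frac{\dot m_j^2}{4m_j}-m_j\dot g_j^2\Big)\ge\sum_jm_j(\dot F_j^2-\dot g_j^2)\ge\sum_j2m_j\dot g_j\,(\dot F_j-\dot g_j).
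$$
Each coefficient $2m_j\dot g_j=\phi_j\dot\psi_j-\dot\phi_j\psi_j$ is constant, and $F_j=g_j$ at both ends of the path. So the right-hand side has integral zero. The left-hand side is the constant $2-2\sum_j\sqrt{a_ja_j'}\cosh(F_j(a)-F_j(a'))$, which is therefore nonnegative.
\end{proof}

We can now prove the main theorem. The use of forward and backward solutions together with Jensen's inequality follows the variational approach of Donsker and Varadhan \cite{dova1975} to principal eigenvalues.

\begin{Theorem}\label{thm:sym}
Let \eqref{eq:cond} and \eqref{eq:S} hold. Then
$$
\|\xi^{k+1}\|\le e^3\kappa\,k\,\Lambda(\sqrt\kappa)^k\,\|\xi^1\|\qquad(k\ge1).
$$
\end{Theorem}

\begin{proof}
By \eqref{eq:prod} and $0\le E_k\le I$, it is enough to show that
\begin{equation}\label{eq:Z}
Z:=y^\top G_kE_{k-1}G_{k-1}\cdots E_1G_1z\le e^3\kappa\,k\,\lambda^k
\end{equation}
for all positive unit vectors $y,z$. We keep the $P_j$ fixed and prove this for every symmetric $Z$-matrix $M$ such that $L=M-\theta I$ is positive semidefinite. We may add $\epsilon(nI-\one\one^\top)$ to $M$ and let $\epsilon\downarrow0$ afterwards, so we assume that all $G_j$ are positive. We also assume $E_j\ne0$ for $j<k$, since otherwise $Z=0$.

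Define positive vectors by
$$
\phi^1=G_1z,\quad\phi^{j+1}=G_{j+1}E_j\phi^j,\qquad\psi^k=G_ky,\quad\psi^j=G_jE_j\psi^{j+1}\qquad(1\le j<k).
$$
Set $\sigma^0=z\psi^1$, $\sigma^k=y\phi^k$, and $\sigma^j=(E_j\phi^j)\psi^{j+1}$ for $1\le j<k$. Then
\begin{equation}\label{eq:sigma}
\psi^j\,[(M+P_j)\phi^j]=\sigma^{j-1},\qquad\phi^j\,[(M+P_j)\psi^j]=\sigma^j\qquad(1\le j\le k).
\end{equation}
Since $M$ is symmetric, $\one^\top\sigma^j=Z$ for every $j$. Next put
$$
a^j=\phi^j\psi^j,\qquad N=\sqrt{a^1+\cdots+a^k},\qquad V=\sum_{j=1}^k\one^\top(\theta I+P_j)a^j\ \ge\ \theta\|N\|^2 .
$$
For each coordinate $i$, apply \eqref{eq:tau} to $(a^1_i,\ldots,a^k_i)$. This produces vectors $\tau^j,F^j\in\mathbb R^n$. Our test vectors are
$$
\hat\phi^j=\sqrt{a^j}\,e^{-F^j}=\phi^je^{-g^j},\qquad\hat\psi^j=\sqrt{a^j}\,e^{F^j}=\psi^je^{g^j},\qquad\text{where }g^j=F^j-\tfrac12\ln(\psi^j/\phi^j).
$$

We have $a^j=N^2(\tau^j-\tau^{j-1})/(R-r)$. So the bounds $\fl\le f\le\fu$ give
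\begin{equation}\label{eq:hat}
\hat\phi^j\le\frac{N\alpha(\tau^j)}{\sqrt{R-r}},\qquad\hat\psi^j\le\frac{N\beta(\tau^{j-1})}{\sqrt{R-r}} .
\end{equation}
Thus $\hat\phi^j\hat\psi^{j+1}\le\lambda N^2\tau^j/(R-r)=\lambda(\theta N^2+a^1+\cdots+a^j)$. With \eqref{eq:budget}, this implies
\begin{equation}\label{eq:inner}
\sum_{j=1}^{k-1}(\hat\psi^{j+1})^\top E_j\hat\phi^j\le\lambda V .
\end{equation}
The equality case of \eqref{eq:ab} gives $\beta(r)=1-r$ and $\alpha(R)=(R-1)/\lambda$. Using \eqref{eq:hat} with $\tau^0=r\one$ and $\tau^k=R\one$, and then \eqref{eq:Llow}, we obtain
\begin{equation}\label{eq:ends}
(z^\top\hat\psi^1)(y^\top\hat\phi^k)\le\frac{\alpha(R)\beta(r)}{R-r}\,\frac V\theta=\frac{(R-1)^2}{\lambda}\,V\le e^2\kappa\lambda V .
\end{equation}

We now estimate $\sum_j(\hat\psi^j)^\top L\hat\phi^j$ from both sides. The matrix $L$ is symmetric and $L_{il}\le0$ for $i\ne l$. Lemma~\ref{lem:CS}, which is an equality for $a=a'$, therefore gives
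\begin{equation}\label{eq:below}
\sum_j(\hat\psi^j)^\top L\hat\phi^j=\sum_{i,l}L_{il}\sum_j\sqrt{a^j_ia^j_l}\,\cosh(F^j_i-F^j_l)\ge N^\top LN\ge0 .
\end{equation}
On the other hand, $e^u\ge1+u$ and \eqref{eq:sigma} give
\begin{align*}
(\hat\psi^j)^\top L\hat\phi^j&=\sum_{i,l}L_{il}\,\psi^j_i\phi^j_l\,e^{g^j_i-g^j_l}\le\sum_{i,l}L_{il}\,\psi^j_i\phi^j_l\,(1+g^j_i-g^j_l)\\
&=Z-\one^\top(\theta I+P_j)a^j+(g^j)^\top(\sigma^{j-1}-\sigma^j).
\end{align*}
Summing over $j$ and using \eqref{eq:below}, we get
$$
0\le kZ-V+(g^1)^\top\sigma^0+\sum_{j=1}^{k-1}(g^{j+1}-g^j)^\top\sigma^j-(g^k)^\top\sigma^k .
$$
Divide by $Z$ and put $u=V/Z$. Each $\sigma^j/Z$ is a probability vector, so Jensen's inequality yields
$$
0\le k-u+\ln\frac{z^\top\hat\psi^1}Z+\sum_{j=1}^{k-1}\ln\frac{(\hat\psi^{j+1})^\top E_j\hat\phi^j}Z+\ln\frac{y^\top\hat\phi^k}Z .
$$
By \eqref{eq:inner}, \eqref{eq:ends} and the arithmetic--geometric mean inequality,
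$$
1\le e^{k-u}\Big(\frac{\lambda u}{k-1}\Big)^{k-1}\,\frac{e^2\kappa\lambda u}{Z},
$$
where the middle factor is $1$ if $k=1$. Finally, $u^ke^{k-u}\le k^k\le e\,k\,(k-1)^{k-1}$, and \eqref{eq:Z} follows.
\end{proof}

Neither convergence factor can be lowered, even for tridiagonal matrices.

\begin{Theorem}\label{thm:sharp}
Let $\kappa>1$, $k\ge1$ and $x^0=-\one$.
\begin{itemize}
\item[(1)] Let $0<\omega<\Lambda(\sqrt\kappa)$. There are a symmetric tridiagonal $A$ satisfying \eqref{eq:cond1} with $\|A^{-1}\|\le\frac{\kappa-1}{\kappa+1}$, and a vector $b$, such that $\|\xi^{j+1}\|=\omega^j\|\xi^1\|>0$ for $1\le j\le k$.
\item[(2)] Let $0<\omega<\Lambda(\kappa)$. There are a bidiagonal $A$ and a vector $b$, satisfying \eqref{eq:cond1} and \eqref{eq:G} with $w=\one$, such that $\|\xi^{j+1}\|_w=\omega^j\|\xi^1\|_w>0$ for $1\le j\le k$.
\end{itemize}
\end{Theorem}

\begin{proof}
We take $A=I+2M$ of order $n=(k+1)m$, with a parameter $\chi>0$ and an integer $m$ to be chosen. For (1), define $\mu,\nu\in(0,1)$ by
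$$
\chi(\mu+\mu^{-1}-2)=\theta,\qquad\chi(\nu+\nu^{-1}-2)=1+\theta .
$$
Let $M$ be $\theta I+\chi\operatorname{tridiag}(-1,2,-1)$ with $\chi\mu$ subtracted from the first diagonal entry and $\chi\nu$ from the last. For (2), let $M$ have diagonal $\theta+\chi$ and subdiagonal $-\chi$, and put $\mu=\chi/(\chi+\theta)$ and $\nu=\chi/(\chi+1+\theta)$. In both cases $M$ is a $Z$-matrix with column sums at least $\theta$, so $A$ has the required properties.

Let $1\le d<n$ and let $\Pi$ be the orthogonal projection onto the coordinates $d+1,\ldots,n$. Then
\begin{equation}\label{eq:green}
[(M+\Pi)^{-1}]_{il}=(\mu-\nu)\,\nu^{\,i-d-1}\mu^{\,d-l}\qquad(l\le d<i).
\end{equation}
In case (2) this follows by forward substitution. In case (1), the three-term recurrences and the modified end entries show that the left-hand side is proportional to $\nu^i\mu^{-l}$. The Schur complement on the coordinates $d,d+1$ is $\chi\left(\begin{smallmatrix}1/\mu&-1\\-1&1/\nu\end{smallmatrix}\right)$. Its inverse has the off-diagonal entry $\mu\nu/[\chi(1-\mu\nu)]=\mu-\nu$, which proves \eqref{eq:green}.

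As $\chi\to\infty$ we have $\mu\to1$, while $\ln\nu/\ln\mu$ tends to $\sqrt\kappa$ in case (1) and to $\kappa$ in case (2). Choosing $\mu^m$ close to the maximizer in \eqref{eq:Lambda}, we can fix $\chi$ and $m$ with $\mu^m-\nu^m>\omega$.

Divide the coordinates into $k+1$ consecutive blocks of length $m$. Let $\Pi_j$ project onto the blocks with index greater than $j$. For $1\le j\le k+1$, let $z^j$ equal $\omega^{j-1}(1,\nu,\ldots,\nu^{m-1})^\top$ on block $j$ and zero elsewhere. Put $u^j=(M+\Pi_j)^{-1}z^j\ge0$. For $j\le k$, formula \eqref{eq:green} gives
$$
u^j=\frac{\mu^m-\nu^m}{\omega}\,z^{j+1}>z^{j+1}\quad\text{on block }j+1 .
$$
Define $x^1=z^l-\sum_{j<l}u^j$ on block $l$, and $x^{j+1}=x^j+u^j$. Then $x^j$ equals $z^j$ on block $j$, is positive on the earlier blocks, and is negative on the later ones. Hence $A-\D(x^j)=2(M+\Pi_j)$ for $0\le j\le k+1$, and
$$
(M+\Pi_j)x^{j+1}=(M+\Pi_j)x^j+z^j=(M+\Pi_{j-1})x^j\qquad(1\le j\le k+1).
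$$
So the $x^j$ are the iterates of GNM for $b=(A+I)x^1$. Their residuals are $\xi^j=2z^j$ for $j\le k+1$, which proves both claims.
\end{proof}

Theorems~\ref{thm:sym} and~\ref{thm:sharp} and Remark~\ref{rem:kappa} together prove \eqref{eq:main}. We also obtain a finite termination bound in which $n$ does not appear.

\begin{Corollary}
Let \eqref{eq:cond} and \eqref{eq:S} hold, and let $\varepsilon>0$ be a lower bound for the positive entries of $x^*$. If $k\ge1$ and $e^3\kappa\,k\,\Lambda(\sqrt\kappa)^k\|\xi^1\|<2\theta\varepsilon$, then $x^{k+2}=x^*$.
\end{Corollary}

\begin{proof}
Lemma~\ref{lem:res} and Theorem~\ref{thm:sym} give $x^{k+1}\le x^*$ and $\|x^*-x^{k+1}\|<\varepsilon$. So $x^{k+1}_i$ has the sign of $x^*_i$ whenever $x^*_i\ne0$. Therefore $[A-\D(x^{k+1})]x^*=b$.
\end{proof}

\begin{Remark}
Fix $\kappa$ and let $\epsilon\to0$. By the three theorems, the worst-case number of iterations needed to reduce the first residual by a factor $\epsilon$ is $(C+o(1))\ln(1/\epsilon)$. Here
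$$
C=\frac{-1}{\ln\Lambda(\sqrt\kappa)}\ \text{ under \eqref{eq:S}},\qquad C=\frac{-1}{\ln\Lambda(\kappa)}\ \text{ under \eqref{eq:G}}.
$$
As $\kappa\to\infty$, these constants are asymptotic to $2\sqrt\kappa/\ln\kappa$ and $\kappa/\ln\kappa$. Moreover, for $t>1$ we have $t^{t/(t-1)}\ge t+\frac{t\ln t}{t-1}>t+1$. Hence $\Lambda(\sqrt\kappa)<(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $\kappa>1$.
\end{Remark}

\begin{Remark}
The proofs of the upper bounds use GNM only through \eqref{eq:budget} and \eqref{eq:prod}. They therefore apply to Newton's method for $Mx+\varphi(x)=b$, where $M$ is an $M$-matrix and each $\varphi_i$ is a concave function of $x_i$ with slopes in $[0,1]$. Let $P_j$ be the diagonal matrix of right derivatives at $x^j$, and let $\xi^j=b-Mx^j-\varphi(x^j)$. Then $x^{j+1}-x^j=G_j\xi^j$, and concavity gives $0\le\xi^{j+1}\le(P_j-P_{j+1})(x^{j+1}-x^j)$. So the iterates increase from $x^1$ on, and both relations hold.
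\end{Remark}

\section{Numerical Examples}\label{sec:num}
All numbers in this section come from closed formulas or exact arithmetic. Table~\ref{tab} compares the two sharp factors with the factor $1-1/\kappa$ from value iteration and with the Chebyshev factor.

\begin{table}[htb]
\centering
\caption{Convergence factors for $\kappa=(1+\gamma)/(1-\gamma)$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
$\kappa$&$\gamma$&$1-1/\kappa$&$\Lambda(\kappa)$&$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$&$\Lambda(\sqrt\kappa)$\\
\midrule
$2$&$0.3333$&$0.5000$&$0.2500$&$0.1716$&$0.1269$\\
$4$&$0.6000$&$0.7500$&$0.4725$&$0.3333$&$0.2500$\\
$9$&$0.8000$&$0.8889$&$0.6754$&$0.5000$&$0.3849$\\
$100$&$0.9802$&$0.9900$&$0.9450$&$0.8182$&$0.6968$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Example}
The test matrix $A=\operatorname{tridiag}(-2,7,-2)$ of \cite{tang2023} has $\|A^{-1}\|<\frac13$, and $\|A^{-1}\|\to\frac13$ as $n\to\infty$. The factor $2\gamma/(1-\gamma)$ therefore tends to $1$. Theorem~\ref{thm:sym} with $\kappa=2$ gives
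$$
\|\xi^{k+1}\|\le40.2\,k\,(0.1269)^k\,\|\xi^1\| .
$$
In particular, $\|\xi^{12}\|\le10^{-7}\|\xi^1\|$ for every $n$, $b$ and $x^0$.
\end{Example}

\begin{Example}
In Theorem~\ref{thm:sharp}(1) take $\kappa=\frac92$, $\chi=\frac47$ and $m=1$. Then $\mu=\frac12$ and $\nu=\frac14$. Every $\omega<\frac14$ is attainable, which is already close to $\Lambda(\sqrt\kappa)\approx0.2703$. For $k=2$ and $\omega=\frac15$, the construction gives, after scaling $b$,
$$
A=\frac17\begin{pmatrix}23&-8&0\\-8&27&-8\\0&-8&25\end{pmatrix},\qquad b=\frac17\begin{pmatrix}12160\\-3648\\-768\end{pmatrix}.
$$
From $x^0=-\one$, GNM produces
$$
x^1=\begin{pmatrix}400\\-20\\-29\end{pmatrix},\quad x^2=\begin{pmatrix}800\\80\\-4\end{pmatrix},\quad x^3=\begin{pmatrix}840\\160\\16\end{pmatrix},\quad x^4=x^*=\begin{pmatrix}844\\168\\32\end{pmatrix}.
$$
The residual norms are $800$, $160$, $32$ and $0$.
\end{Example}

\section{Conclusions}\label{sec:con}
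For the two classes of matrices in \cite{tang2023}, we have bounded the residuals of GNM independently of the dimension. The worst-case convergence factor is $\Lambda(\sqrt\kappa)$ for symmetric matrices and $\Lambda(\kappa)$ in general. Both values are approached by tridiagonal matrices with $A-I$ nonsingular. The upper and lower bounds differ only by the prefactors $e^3\kappa k$ and $ek$. We do not know whether the factor $k$ in them can be removed.

\begin{thebibliography}{99}
\bibitem{crfp2016} J. Y. Bello Cruz, O. P. Ferreira, L. F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. \emph{Comput. Optim. Appl.}, 65: 93--108, 2016.
\bibitem{bepl1994} A. Berman, R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia, 1994.
\bibitem{bomz2009} O. Bokanowski, S. Maroso, H. Zidani. Some convergence results for Howard's algorithm. \emph{SIAM J. Numer. Anal.}, 47: 3001--3026, 2009.
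\bibitem{brca2008} L. Brugnano, V. Casulli. Iterative solution of piecewise linear systems. \emph{SIAM J. Sci. Comput.}, 30: 463--472, 2008.
\bibitem{carne1985} T. K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109: 399--405, 1985.
\bibitem{dova1975} M. D. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. \emph{Proc. Natl. Acad. Sci. USA}, 72: 780--783, 1975.
\bibitem{guo2024} C.-H. Guo. Comments on finite termination of the generalized Newton method for absolute value equations. arXiv:2401.12407, 2024.
\bibitem{overview} M. Hlad\'{\i}k, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.
\bibitem{mang2007} O. L. Mangasarian. Absolute value programming. \emph{Comput. Optim. Appl.}, 36: 43--53, 2007.
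\bibitem{mang2009} O. L. Mangasarian. A generalized Newton method for absolute value equations. \emph{Optim. Lett.}, 3: 101--108, 2009.
\bibitem{mame2006} O. L. Mangasarian, R. R. Meyer. Absolute value equations. \emph{Linear Algebra Appl.}, 419: 359--367, 2006.
\bibitem{pute1994} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, New York, 1994.
\bibitem{raru2022} M. Radons, S. M. Rump. Convergence results for some piecewise linear solvers. \emph{Optim. Lett.}, 16: 1663--1673, 2022.
\bibitem{rowi2000} L. C. G. Rogers, D. Williams. \emph{Diffusions, Markov Processes and Martingales}, Vol.~1, 2nd ed. Cambridge University Press, 2000.
\bibitem{tang2023} J. Tang, W. Zheng, C. Chen, D. Yu, D. Han. On finite termination of the generalized Newton method for solving absolute value equations. \emph{Comput. Appl. Math.}, 42: 187, 2023. arXiv:2207.04492.
\bibitem{zhou2026} B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
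\end{thebibliography}

\end{document}
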